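# Nonparametric Regression via Signatures: The Exact Range of Universal Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel ridge regression with a bounded signature kernel is a universally consistent estimator of conditional expectations given a stochastic process. Schell and Alaifari proved this for regularisation parameters $\lambda_n\gg n^{-1/2}$. We determine the exact range. For absolutely continuous paths in $\mathbb R^d$, the predictions converge in probability for every law if and only if $\lambda_n\to0$ and, for some constant $C$, eventually $\lambda_n\ge n^{-2\log\log n/\log(d+1)-C}$. Throughout this range the estimator converges in measure almost surely, and it converges in mean square after a parameter-free shrinkage. We also remove the boundedness of the kernel. An unnormalised signature kernel with level weights $w_m$ is universally consistent, with no moment assumption on the predictor, if $w_m^{1/m}\to\infty$. If $w_m^{1/m}$ is bounded, as for the standard signature kernel, one process defeats every regularisation schedule. For Hölder rough paths we find the sharp leading constant of the threshold.

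**Keywords:** stochastic processes, nonparametric regression, signature kernels, kernel ridge regression, universal consistency, Kolmogorov widths

## 1 Introduction

Many inference tasks for time-dependent data amount to estimating $\mathbb E[f(Y)\mid X]$ for two stochastic processes $X$ and $Y$. The signature turns this into a linear least squares problem. Schell and Alaifari [18, Theorem 5.9] showed that the resulting ridge estimators converge for every joint law and every square-integrable response.

Their theorem has two restrictions. The regularisation parameter must be large compared with $n^{-1/2}$, where $n$ is the sample size, and the signature must first be made bounded by a path-dependent dilation. This paper asks:

$$\textit{for which signature kernels and which }(\lambda_n)\textit{ is ridge regression universally consistent?}\tag{1}$$

Take the kernel and the estimator of [18, Algorithm II]. We prove that the prediction at a new path converges in probability for every law if and only if

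$$\lambda_n\to0\qquad\text{and}\qquad \log\frac1{\lambda_n}\ \le\ \frac{2}{\log(d+1)}\,\log n\,\log\log n+O(\log n).\tag{2}$$

In particular, every polynomially decaying schedule works.

We then consider the unnormalised kernels $\sum_m w_m\langle S_m(x),S_m(y)\rangle$, where $S_m$ is the $m$-th level of the signature and the weights satisfy a mild regularity condition. If $w_m^{1/m}\to\infty$, an exact criterion like (2) holds, and no moment of $X$ is needed. If $w_m^{1/m}$ is bounded, there is a process with finite moments of all orders for which no schedule works. On $\alpha$-Hölder rough paths, the number $\log(d+1)$ in the leading term of (2) is replaced by the root $\kappa$ of

$$e^{-\kappa}+d\,e^{-\alpha\kappa}=1.\tag{3}$$

The exactness of (2) comes from a comparison of compact and open sets of paths. Let $m$ be the level at which the signature has about $n$ coordinates. On a compact set, $o(n)$ dimensions approximate the signature to within $\eta^m/m!$ for *every* $\eta>0$. On an open set, $2n$ dimensions leave an error of at least $c^m/m!$ for *some* $c>0$. The first fact gives consistency, since every law is tight. The second lets us build a law, from nested open sets, on which the estimator fits the noise.

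Section 2 fixes the kernels and estimators. Section 3 states the approximation properties of the signature that we need, and Section 4 converts such properties into statistical statements. The main results are Theorems 5.1, 5.3 and 5.4 in Section 5. The longer signature computations are in the Appendix.

We close with a note on earlier work. The statistical part of [18] rests on Park and Muandet [17]. For bounded kernels, leave-one-out arguments reach $n\lambda_n\to\infty$ [19], and bounds in terms of the effective dimension go further under assumptions on the law [6]. The closest recent work is by Bayer and Kellermann [1], who prove consistency and finite-sample bounds for signature kernel ridge regression. They assume that $\mathbb E\,k(X,X)<\infty$ and that the reproducing kernel Hilbert space is dense in $L^2$ [1, Assumption 8]. Our results show that, for consistency, this assumption can be dropped for suitable weights and cannot be dropped for the standard kernel. Horvath et al. [15] give rates for regression on truncated signatures.

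Several of our tools are known. We use the unitary developments of Chevyrev and Lyons [8], the shrinkage of Forster and Warmuth [11], and the classical selection of points by maximal volume. Belkin [4] studied smooth kernels through approximation theory, and [3] shows that kernel interpolation can be inconsistent in fixed dimension. Lemma 3.4 adapts the classical fact that sequences with a spectral gap annihilate functions of small exponential type; see [16].

## 2 Signature Kernels and Their Ridge Estimators

This section introduces one family of feature maps that contains both the bounded and the weighted signatures, and then defines the estimators.

### 2.1 Paths and Features

Let $\mathcal X$ be the Banach space of absolutely continuous paths $x:[0,1]\to\mathbb R^d$ with $x_0=0$, normed by $\|x\|=\int_0^1|\dot x|$. We fix the starting point because the signature does not see it. Put $D=d+1$ and $\bar x_t=(t,x_t)\in\mathbb R^D$, with basis $e_0,\dots,e_d$ and time direction $e_0$. The signature $S(x)$ has levels

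$$S_m(x)=\int_{t_1<\dots<t_m}d\bar x_{t_1}\otimes\dots\otimes d\bar x_{t_m},\qquad \|S_m(x)\|\le\frac{\operatorname{length}(\bar x)^m}{m!}.$$

We write $S^v(x)$ for its coordinate at a word $v$ in the letters $0,\dots,d$. The map $S$ is injective [14].

Let $\theta:\mathcal X\to(0,\infty)$ be continuous and let $w_m>0$. Put $\omega_m=\sqrt{w_m}/m!$. We assume throughout that, for some $b>0$,

$$\omega_{m+1}/\omega_m\to0\qquad\text{and}\qquad \omega_{m+1}/\omega_m\ge m^{-b}\ \text{ for all large }m.\tag{4}$$

The feature map and the kernel are

$$\phi(x)=\big(\sqrt{w_m}\,\theta(x)^mS_m(x)\big)_{m\ge0}\in\mathcal H=\bigoplus_{m\ge0}(\mathbb R^D)^{\otimes m},\qquad k(x,y)=\langle\phi(x),\phi(y)\rangle .$$

By (4) the series converges locally uniformly, so $\phi$ is continuous.

**Definition 2.1.** The kernel is of

- *type (B)* if $w_m\equiv1$ and $\phi$ is bounded and injective;
- *type (U)* if $\theta\equiv1$ and $w_m^{1/m}\to\infty$;
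- *type (S)* if $\theta\equiv1$ and $\sup_{m\ge1} w_m^{1/m}<\infty$.

Type (B) contains the bounded signature kernels of [18], which go back to [9]. Type (U) contains the weights $w_m=\Gamma(1+m/2)$ of [7] and the weights $w_m=(\log(m+2))^m$. Type (S) contains the standard signature kernel.

For $\alpha\in(0,1)$, let $\mathcal X_\alpha$ be the Polish space of geometric $\alpha$-Hölder rough paths over $\mathbb R^d$, that is, the closure of the lifts of piecewise linear paths started at $0$. Time is adjoined by Young pairing [12, Section 9.4], and $S$ is again injective [5]. We use the same definitions on $\mathcal X_\alpha$, **with the additional assumption $\log w_m=o(m\log m)$**. Estimate (11) below shows that $\phi$ is then well defined and continuous.

### 2.2 Estimators and Notions of Consistency

Let $(X_i,Z_i)_{i\ge1}$ be independent copies of $(X,Z)=(X_0,Z_0)$, where $Z$ is real and $\mathbb EZ^2<\infty$. Put $\psi(x)=\mathbb E[Z\mid X=x]$. In [18] one has $Z=f(Y)$. Every $Z$ is of this form, with $Y_t=tZ$ and $f(y)=y_1$, and vector responses are treated coordinatewise. Write $\mu_n$ for the average over $i=1,\dots,n$.

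The ridge estimator is

$$\hat\psi_{n,\lambda}=\langle\hat u,\phi\rangle,\qquad \hat u=\operatorname*{arg\,min}_{u\in\mathcal H}\ \mu_n\big(Z-\langle u,\phi(X)\rangle\big)^2+\lambda\|u\|^2 .$$

For type (B), this is Algorithm II of [18]. The normal equations give two standard facts. First,

$$\mu_n\big(\hat\psi_{n,\lambda}^2\big)+\lambda\|\hat u\|^2\le\mu_n(Z^2).\tag{5}$$

Second, $\hat\psi_{n,\lambda}(x)=\sum_i\gamma_i(x)Z_i$, where $\gamma(x)\in\mathbb R^n$ attains the minimum in

$$\tau(x)=\min_{\gamma\in\mathbb R^n}\Big\|\phi(x)-\sum_{i=1}^n\gamma_i\phi(X_i)\Big\|^2+n\lambda|\gamma|^2.\tag{6}$$

Following [11], we define the leverage and the shrunken estimator by

$$h(x)=\frac{\tau(x)}{\tau(x)+n\lambda},\qquad \tilde\psi_{n,\lambda}(x)=(1-h(x))^2\,\hat\psi_{n,\lambda}(x).$$

Both are computed from kernel evaluations and need no further parameter.

**Definition 2.2.** A sequence $\lambda_n>0$ has property (C1), (C2) or (C3) if the respective statement holds for every law of $(X,Z)$ with $\mathbb EZ^2<\infty$ and every $\varepsilon>0$:

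- **(C1)** $\mathbb P\big(|\hat\psi_{n,\lambda_n}(X)-\psi(X)|\ge\varepsilon\big)\to0$;
- **(C2)** $\mathbb P_X\{x:|\hat\psi_{n,\lambda_n}(x)-\psi(x)|\ge\varepsilon\}\to0$ almost surely;
- **(C3)** $\mathbb E\|\tilde\psi_{n,\lambda_n}-\psi\|_{L^2(\mathbb P_X)}^2\to0$.

Property (C1) corresponds to conclusion (122) of [18, Theorem 5.9]. Property (C3) gives its conclusion (121) for the shrunken estimator.

## 3 Approximation Properties of Signature Features

Consistency needs features that are rich enough to approximate $\psi$, but too poor to fit the noise. This section quantifies both requirements.

### 3.1 Bounded Regressors are Dense

**Lemma 3.1.** *Let the kernel be of type (B) or (U), on $\mathcal X$ or $\mathcal X_\alpha$. Then the bounded functions of the form $\langle u,\phi\rangle$, $u\in\mathcal H$, are dense in $L^2(\nu)$ for every Borel probability measure $\nu$.*

For type (B) this is due to [18] and [2].

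*Proof.* It suffices to find among these functions an algebra that contains the constants and separates points. Indeed, by the Lindelöf property a countable subfamily then separates points, so it generates the Borel $\sigma$-algebra. The functional monotone class theorem gives density.

For type (B), take the linear span of the coordinates of $\phi$. It is an algebra by the shuffle identity.

For type (U) we follow [8]. Given skew-Hermitian matrices $A_0,\dots,A_d$ of equal size, put

$$U_A(x)=\sum_{m\ge0}\ \sum_{|v|=m}S^v(x)A_{v_1}\cdots A_{v_m}.$$

This is the terminal value of $dU=U\sum_iA_i\,d\bar x^i$ with $U_0=I$, so it is unitary. The same holds on $\mathcal X_\alpha$ by continuity. The real part of a matrix coefficient of $U_A$ is therefore bounded. It equals $\langle u,\phi\rangle$ for some $u$ with $\|u\|^2\le C\sum_mC^m/w_m<\infty$. Taking tensor products and complex conjugates shows that these functions span an algebra with unit.

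Suppose that $U_A(x)=U_A(y)$ for all $A$. Scaling $A$ gives, for every $m$,

$$\sum_{|v|=m}\big(S^v(x)-S^v(y)\big)A_{v_1}\cdots A_{v_m}=0 .$$

This polynomial identity extends from skew-Hermitian matrices to their complexification, hence to all complex matrices. Given a word $v$ of length $m$, take $A_i=\sum_{r:v_r=i}E_{r,r+1}$, where the $E_{r,s}$ are matrix units of size $m+1$. The entry $(1,m+1)$ gives $S^v(x)=S^v(y)$. Hence $x=y$. □

### 3.2 Widths of Compact Sets and of Open Sets

For a set $K$ of paths, consider the Kolmogorov width

$$\Delta_N(K)=\inf_{V\subset\mathcal H,\ \dim V\le N}\ \sup_{x\in K}\operatorname{dist}(\phi(x),V).$$

The critical scale is

$$\lambda_n^*=\omega_{m(n)}^2,\qquad m(n)=\lceil\log n/\log D\rceil .\tag{7}$$

**Proposition 3.2.** *On $\mathcal X$ the following hold.*

1. *For every compact $K$ and every $C>0$, there are $N_n=o(n)$ such that $\Delta_{N_n}(K)^2\le n^{-C}\lambda_n^*$ for all large $n$.*
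2. *For every nonempty open $B$, there is $C>0$ such that $\Delta_{2n}(B)^2\ge n^{-C}\lambda_n^*$ for all large $n$.*

*Proof.* See Appendix A.1. □

**Proposition 3.3.** *On $\mathcal X_\alpha$, with $\kappa$ as in (3), the following hold.*

1. *For every compact $K$ and every $s>\kappa$, there are $N_n=o(n)$ such that $\Delta_{N_n}(K)^2\le n^{-(2/s-o(1))\log\log n}$.*
2. *For every nonempty open $B$ and every $s\in(0,\kappa)$, we have $\Delta_{2n}(B)^2\ge n^{-(2/s+o(1))\log\log n}$.*

*Proof.* See Appendix A.2. □

### 3.3 A Linear Constraint for the Standard Kernel

For type (S), the values of a regressor on straight lines nearly satisfy a linear relation.

**Lemma 3.4.** *Let the kernel be of type (S). There are $a,C>0$ and numbers $(c_j)_{j\in\mathbb Z}$, with $c_0=1$ and $|c_j|\le\min(1,Ce^{-|j|^{1/3}})$, such that the following holds. For the paths $x^j_t=ajt\,e_1$, every $J\ge1$ and every $u\in\mathcal H$,*

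$$\Big|\sum_{|j|\le J}c_j\,b_{J,j}\,\langle u,\phi(x^j)\rangle\Big|\le CJ2^{-J}\|u\|,\qquad b_{J,j}=\binom{2J}{J+j}\Big/\binom{2J}{J}\in(0,1].$$

*Proof.* See Appendix A.3. □

## 4 From Widths to Consistency

In this section $\phi$ may be any continuous map from a Polish space into a separable Hilbert space. It need not be bounded or integrable.

### 4.1 Small Widths Give Consistency

We begin with a finite-sample bound, obtained by the argument of [11]. Put

$$A(\lambda)=\inf_{u\in\mathcal H}\ \|\psi-\langle u,\phi\rangle\|^2_{L^2(\mathbb P_X)}+\lambda\|u\|^2 .$$

**Lemma 4.1.** *For every Borel set $K$, every $N\ge0$ and all $T,\lambda>0$,*

$$\mathbb E\|\tilde\psi_{n,\lambda}-\psi\|^2_{L^2(\mathbb P_X)}\le A(\lambda)+2T^2\Big(\frac Nn+\frac{\Delta_N(K)^2}{n\lambda}\Big)+2\,\mathbb E\big[Z^2;\ X\notin K\text{ or }|Z|>T\big].$$

*Proof.* Let $G=\langle u,\phi\rangle$, where $u$ minimises $\sum_{i=0}^n(Z_i-\langle u,\phi(X_i)\rangle)^2+n\lambda\|u\|^2$. Write $h=h(X_0)$. The Sherman–Morrison formula gives

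$$Z_0-G(X_0)=(1-h)\big(Z_0-\hat\psi_{n,\lambda}(X_0)\big).$$

With $t=(1-h)^2$ we have $Z_0-\tilde\psi_{n,\lambda}(X_0)=t(Z_0-\hat\psi_{n,\lambda}(X_0))+(1-t)Z_0$. Convexity of the square yields

$$\big(Z_0-\tilde\psi_{n,\lambda}(X_0)\big)^2\le\big(Z_0-G(X_0)\big)^2+2hZ_0^2 .$$

By exchangeability and minimality, the first term on the right has expectation at most $\mathbb E(Z-\psi(X))^2+A(\lambda)$. Hence

$$\mathbb E\|\tilde\psi_{n,\lambda}-\psi\|^2_{L^2(\mathbb P_X)}\le A(\lambda)+2\,\mathbb E[hZ^2].\tag{8}$$

Let $\Sigma=\sum_{i=0}^n\phi(X_i)\otimes\phi(X_i)$, and let $\Sigma_K$ be the part of this sum with $X_i\in K$. Then $h=\langle\phi(X_0),(\Sigma+n\lambda)^{-1}\phi(X_0)\rangle$. Exchangeability gives

$$(n+1)\,\mathbb E[h;\,X\in K]=\mathbb E\operatorname{tr}\Sigma_K(\Sigma+n\lambda)^{-1}\le\mathbb E\operatorname{tr}\Sigma_K(\Sigma_K+n\lambda)^{-1}.$$

The last operator is bounded above by $I$ and by $\Sigma_K/(n\lambda)$. Use the first bound on a subspace $V$ of dimension at most $N$, and the second on $V^\perp$. Optimising over $V$ bounds the trace by $N+(n+1)\Delta_N(K)^2/(n\lambda)$. Insert this into (8) and use $h\le1$. □

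The next result allows perturbed responses, so that it also covers the two-stage estimator of [18].

**Proposition 4.2.** *Assume that the bounded functions $\langle u,\phi\rangle$ are dense in $L^2(\mathbb P_X)$. Let $0<\lambda_n^-\le\lambda_n^+\to0$. Suppose that for every compact $K$ there are $N_n=o(n)$ with $\Delta_{N_n}(K)^2=o(\lambda_n^-)$. Then, uniformly in $\lambda\in[\lambda_n^-,\lambda_n^+]$:*

1. *$\mathbb E\|\tilde\psi_{n,\lambda}-\psi\|^2_{L^2(\mathbb P_X)}\to0$;*
2. *almost surely, $\mathbb P_X\{|\hat\psi_{n,\lambda}-\psi|\ge\varepsilon\}\to0$ for every $\varepsilon>0$.*

*Statement 2 remains true if $\hat\psi_{n,\lambda}$ is computed from any responses $Z'_{n,i}$ with $\mu_n(Z'-Z)^2\to0$ almost surely.*

*Proof.* Density gives $A(\lambda_n^+)\to0$. Statement 1 therefore follows from Lemma 4.1 and the tightness of $\mathbb P_X$.

For statement 2, put $\sigma^2=\mathbb E(Z-\psi(X))^2$. Compare the ridge objective at $\hat u$ with its value at a fixed $u$ for which $\langle u,\phi\rangle$ is bounded. Apply the strong law of large numbers, and then let $\langle u,\phi\rangle\to\psi$ along a sequence. This gives, almost surely,

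$$\limsup_n\ \sup_\lambda\ \mu_n\big(Z-\hat\psi_{n,\lambda}(X)\big)^2\le\sigma^2.\tag{9}$$

By (5), also $\sup_\lambda\|\hat u\|^2=O(1/\lambda_n^-)$.

Fix a compact $K$ and $T>\varepsilon$, and let $[\,\cdot\,]_T$ denote truncation to $[-T,T]$. Choose deterministic subspaces $V_n$ of dimension $o(n)$ with $\sup_K\operatorname{dist}(\phi,V_n)^2=o(\lambda_n^-)$. Then $\hat\psi_{n,\lambda}$ differs from $\langle P_{V_n}\hat u,\phi\rangle$ by $o(1)$, uniformly on $K$ and in $\lambda$. Consider the class of functions

$$(x,z)\mapsto\mathbf 1_K(x)\big([z]_T-[\langle v,\phi(x)\rangle]_T\big)^2,\qquad v\in V_n .$$

By [13, Theorems 9.1, 9.4 and 9.5], the probability that some empirical mean over this class deviates from its expectation by more than $\eta$ is at most $C^{\dim V_n+1}e^{-cn}$. Here $c,C>0$ depend only on $T$ and $\eta$. These probabilities are summable. Since truncation is $1$-Lipschitz, (9) gives

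$$\limsup_n\ \sup_\lambda\int\mathbf 1_K(x)\big([z]_T-[\hat\psi_{n,\lambda}(x)]_T\big)^2\,d\mathbb P_{(X,Z)}\le\sigma^2 .$$

With $\psi_T(x)=\mathbb E[[Z]_T\mid X=x]$, this reads

$$\limsup_n\ \sup_\lambda\int_K\big([\hat\psi_{n,\lambda}]_T-\psi_T\big)^2d\mathbb P_X\le\sigma^2-\mathbb E\big[([Z]_T-\psi_T(X))^2;\,X\in K\big].$$

Let $T\to\infty$ and $\mathbb P_X(K)\to1$ along a sequence. Then the right side tends to $0$, and $\psi_T\to\psi$ in $L^2$. At a point where $|\psi|\le T-\varepsilon$ and $|\psi_T-\psi|\le\varepsilon/2$, the inequality $|\hat\psi_{n,\lambda}-\psi|\ge\varepsilon$ forces $|[\hat\psi_{n,\lambda}]_T-\psi_T|\ge\varepsilon/2$. Chebyshev's inequality finishes the proof. □

### 4.2 Large Widths Force Overfitting

The following construction leaves room for a second component $\nu'$ of the law, which Theorem 5.4 will use.

**Proposition 4.3.** *Let $\bar\lambda_n>0$. Suppose that, along some infinite set of integers $n$, we have $n\bar\lambda_n=o(\Delta_{2n}(B)^2)$ for every nonempty open $B$. Let $\nu'$ be a probability measure without full support, for which there are sets $F_n$ with $|F_n|\le n/2$ and $n\nu'(F_n^c)\to0$.*

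*Then there is a probability measure $\nu$, with compact support disjoint from that of $\nu'$, that has the following property. Let $X\sim(\nu+\nu')/2$. Let $Z$ be an independent fair sign if $X\in\operatorname{supp}\nu$, and any bounded Borel function of $X$ otherwise. Then for infinitely many $n$,*

$$\inf_{0<\lambda\le\bar\lambda_n}\mathbb P\Big(|\hat\psi_{n,\lambda}(X)-\psi(X)|\ge\tfrac14\Big)\ge\tfrac3{256},\qquad \mathbb P\Big(|\tilde\psi_{n,\bar\lambda_n}(X)-\psi(X)|\ge\tfrac1{36}\Big)\ge\tfrac3{256}.$$

*Proof. Construction.* We define generations of disjoint closed balls, with respect to a complete metric. Generation $0$ is one ball that misses $\operatorname{supp}\nu'$ and on which $\phi$ is bounded.

Suppose that generation $i-1$ has $q$ balls. Choose $n=n_i$ in the given set, larger than all earlier choices and than $2iq$, such that

$$n\bar\lambda_n\le\Delta^2/400 .$$

Here $\Delta$ is the minimum of $\Delta_{2n}$ over the interiors of the $q$ balls. Put $N=q\lceil n/q\rceil$, so that $N+|F_n|\le2n$.

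Let $P$ be the orthogonal projection onto $\phi(F_n)^\perp$. Choose points $x_1,\dots,x_N$, with $N/q$ in the interior of each ball, such that the volume spanned by $P\phi(x_1),\dots,P\phi(x_N)$ is at least half its supremum over all such choices. The supremum is finite. It is positive, as one sees by choosing the points one at a time and using $\Delta>0$.

Varying $x_l$ alone shows that $\phi(x_l)$ has distance at least $\Delta/2$ from the span of $\phi(F_n)$ and the other $\phi(x_{l'})$. Hence there are vectors $u_l$ with

$$\langle u_l,\phi(x_{l'})\rangle=\delta_{ll'},\qquad u_l\perp\phi(F_n),\qquad \|u_l\|\sqrt{n\bar\lambda_n}\le\tfrac1{10}.\tag{10}$$

Generation $i$ consists of disjoint closed balls around the $x_l$, inside their parents and of radius at most $1/i$, on which $\|\phi-\phi(x_l)\|\le\frac12\bar\lambda_n^{1/2}$. Let $\nu$ be the measure on the resulting Cantor set that gives equal mass to the balls of each generation.

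*Error at $n=n_i$.* Consider the event that

- $X_0$ lies in a ball of generation $i$, say the one around $x_l$;
- exactly one of $X_1,\dots,X_n$ lies in that ball;
- all sample points outside $\operatorname{supp}\nu$ lie in $F_n$.

Since $N/n\to1$, its probability tends to $\frac14e^{-1/2}>\frac18$ as $i\to\infty$. On this event $\psi(X_0)=0$.

Let $\lambda\le\bar\lambda_n$. In (6), put weight one on the sample point in the ball of $X_0$. This gives $\tau(X_0)\le\bar\lambda_n+n\lambda\le2n\bar\lambda_n$.

Put $a_j=\langle u_l,\phi(X_j)\rangle$ for $1\le j\le n$, and let $I$ be the set of those $j$ with $X_j\in\operatorname{supp}\nu$. By (10), the vector $a$ vanishes outside $I$, $|a|\le1.05$, and $\langle u_l,\phi(X_0)\rangle\ge0.95$. Pairing the residual in (6) with $u_l$ gives

$$\sum_{j\in I}\gamma_j(X_0)a_j\ge0.95-\|u_l\|\sqrt{\tau(X_0)}\ge0.8 .$$

Thus $\sum_{j\in I}\gamma_j(X_0)^2\ge\frac14$.

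Given the predictors, $\hat\psi_{n,\lambda}(X_0)$ is a constant plus the Rademacher sum $R=\sum_{j\in I}\gamma_j(X_0)Z_j$. Since $\mathbb ER^4\le3(\mathbb ER^2)^2$, the Paley–Zygmund inequality gives $|R|\ge\frac14$ with probability at least $\frac3{16}$. By the symmetry of $R$, we get $|\hat\psi_{n,\lambda}(X_0)|\ge\frac14$ with probability at least $\frac3{32}$. This proves the first bound. For $\lambda=\bar\lambda_n$ we have $1-h(X_0)\ge\frac13$, which gives the second. □

## 5 Signature-Based Regression: Exact Conditions for Consistency

We now combine Sections 3 and 4 to answer (1).

### 5.1 The Regularisation Threshold

**Theorem 5.1.** *Let the kernel on $\mathcal X$ be of type (B) or (U), and let $\lambda_n>0$. Then each of (C1), (C2) and (C3) is equivalent to*

$$\lambda_n\to0\quad\text{and}\quad\text{there is }C\text{ with }\lambda_n\ge n^{-C}\lambda_n^*\text{ for all large }n.\tag{$*$}$$

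*For type (B), condition $(*)$ is condition (2).*

*Moreover, for any $C$ and any $\lambda_n^+\to0$, the convergence in (C2) is uniform over $\lambda\in[n^{-C}\lambda_n^*,\lambda_n^+]$. It therefore holds for every data-driven choice of $\lambda$ in this range.*

*Proof.* Lemma 3.1 and Proposition 3.2(1), used with $C+1$, verify the hypotheses of Proposition 4.2 for $\lambda_n^-=n^{-C}\lambda_n^*$. This gives the uniform statement and shows that $(*)$ implies (C2) and (C3). Bounded convergence shows that (C2) implies (C1).

Conversely, assume (C1) or (C3). If $X=x$ is deterministic and $Z=1$, then

$$0\le\tilde\psi_{n,\lambda}(x)\le\hat\psi_{n,\lambda}(x)=\frac{k(x,x)}{k(x,x)+\lambda}.$$

Hence $\lambda_n\to0$. Suppose that the second part of $(*)$ fails. Then $\log(\lambda_n^*/\lambda_n)/\log n\to\infty$ along a subsequence. By Proposition 3.2(2), Proposition 4.3 applies with $\bar\lambda_n=\lambda_n$ and $\nu'$ a point mass. Its conclusion contradicts both (C1) and (C3).

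Finally, for $w_m\equiv1$, Stirling's formula gives $\log(1/\lambda_n^*)=\frac2{\log D}\log n\log\log n+O(\log n)$. □

**Remark 5.2** (Relation to the estimators of [18]).

(i) For type (B) we have $h\le\sup_xk(x,x)/(n\lambda)$. If $n\lambda_n\to\infty$, the shrinkage factor thus tends to $1$ uniformly, and (C3) holds for $\hat\psi_{n,\lambda_n}$ itself. This covers the regime of [18, Theorem 5.9]. For smaller $\lambda_n$ we claim mean square convergence only for $\tilde\psi_{n,\lambda_n}$.

(ii) Algorithm I of [18] first fits $f$ by ridge regression on the bounded signature of $Y$ and truncates the fitted coefficient. By linearity, its output is $\hat\psi_{n,\lambda}$ computed from the fitted responses $Z'_{n,i}$. Suppose that $Y_0=0$, that both stages use the same sample, and that the first-stage parameter and the norm of the discarded part of the coefficient tend to zero. Then the argument for (9) gives $\mu_n(Z'-Z)^2\to0$. So Algorithm I satisfies (C2) under $(*)$, with no lower bound on its first-stage parameter.

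(iii) Under $(*)$, property (C2) persists if training and test paths are replaced by their linear interpolations $\pi_nx$ on deterministic grids whose mesh tends to zero at any speed. Indeed, the $\pi_n$ are contractions of $\mathcal X$ that converge pointwise to the identity, so $\bigcup_n\pi_nK$ is relatively compact for compact $K$. Also, $\mu_n(g(\pi_nX)-g(X))^2\to0$ almost surely for bounded continuous $g$, by Hoeffding's inequality. The proof of Proposition 4.2(2) then applies to $\phi\circ\pi_n$. ◆

On rough paths the threshold depends on the regularity.

**Theorem 5.3.** *Let the kernel on $\mathcal X_\alpha$ be of type (B) or (U), let $\kappa$ solve (3), and let $0<\lambda_n\to0$. Put*

$$\Lambda=\limsup_{n\to\infty}\frac{\log(1/\lambda_n)}{\log n\,\log\log n}.$$

*If $\Lambda<2/\kappa$, then (C1), (C2) and (C3) hold. If $\Lambda>2/\kappa$, then none of them holds.*

*Proof.* If $\Lambda<2/\kappa$, choose $s>\kappa$ with $\Lambda<2/s$, and apply Lemma 3.1 and Propositions 3.3(1) and 4.2. If $\Lambda>2/\kappa$, choose $s<\kappa$ with $\Lambda>2/s$, and apply Propositions 3.3(2) and 4.3 along a subsequence that attains the upper limit. □

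We do not decide the boundary case $\Lambda=2/\kappa$ on $\mathcal X_\alpha$.

### 5.2 The Standard Kernel is Not Universally Consistent

**Theorem 5.4.** *Let the kernel on $\mathcal X$ or $\mathcal X_\alpha$ be of type (S). There are $\varepsilon>0$ and a law of $(X,Z)$, with $|Z|\le1$ and with all moments of the norm of $X$ finite, such that*

$$\limsup_{n\to\infty}\ \inf_{\lambda>0}\ \mathbb P\big(|\hat\psi_{n,\lambda}(X)-\psi(X)|\ge\varepsilon\big)>0 .$$

*Proof.* Take $x^j$ and $c_j$ from Lemma 3.4. Let $\nu'=\sum_jp_j\delta_{x^j}$, with $p_j$ proportional to $e^{-|j|^{1/3}}$. Put $F_n=\{x^j:|j|\le n/5\}$ for large $n$, and $\bar\lambda_n=e^{-(\log n)^2}$.

By (4) and Proposition 3.2(2), or by Proposition 3.3(2), we have $\Delta_{2n}(B)^2\ge e^{-O(\log n\log\log n)}$ for every nonempty open $B$. So Proposition 4.3 applies. We use its law, with $Z=\mathbf 1_{\{j=0\}}$ when $X=x^j$. The norm of $X$ has all moments, and the proposition settles all $\lambda\le\bar\lambda_n$ along a subsequence.

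Now let $\lambda>\bar\lambda_n$ and $J=\lceil(\log n)^{5/2}\rceil$. For $|j|\le J$ we have $p_j\ge n^{-o(1)}$. With probability tending to one, each such $x^j$ therefore has empirical frequency at least $p_j/4$. On this event, (5) gives

$$\sum_{|j|\le J}p_j\,\hat\psi_{n,\lambda}(x^j)^2\le4,\qquad\|\hat u\|\le e^{(\log n)^2/2}.$$

By Lemma 3.4, $\sum_{|j|\le J}c_jb_{J,j}\hat\psi_{n,\lambda}(x^j)=o(1)$, uniformly in $\lambda>\bar\lambda_n$.

Fix $J_0$ with $\sum_{|j|>J_0}|c_j|^2/p_j\le1/64$. By the Cauchy–Schwarz inequality, the terms with $|j|>J_0$ contribute at most $1/4$ in modulus. On the other hand, $\sum_{|j|\le J_0}c_jb_{J,j}\psi(x^j)=1$. For large $n$ it follows that

$$\sum_{|j|\le J_0}\big|\hat\psi_{n,\lambda}(x^j)-\psi(x^j)\big|\ge\tfrac12 .$$

So the error is at least $1/(4J_0+2)$ at one of these atoms, and each of them has $\mathbb P_X$-mass at least $p_{J_0}/2$. Take $\varepsilon=\min\{1/4,\,1/(4J_0+2)\}$. □

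Theorems 5.1, 5.3 and 5.4 together classify the unnormalised kernels.

**Corollary 5.5.** *Let $\theta\equiv1$, and suppose that $\lim_m w_m^{1/m}$ exists in $[0,\infty]$. On $\mathcal X$ and on $\mathcal X_\alpha$, some sequence $(\lambda_n)$ has property (C1) if and only if this limit is infinite. In that case $\lambda_n=n^{-r}$ has properties (C1)–(C3) for every $r>0$.*

## Appendix A Proofs for Section 3

### A.1 Proof of Proposition 3.2

*Statement 1.* Write $m=m(n)$. Let $L\ge1$ bound both $\theta(x)$ and the length of $\bar x$ on $K$. Fix $\delta>0$ so small that

$$\sum_{r\le\delta j}\binom jr d^r\le D^{j/4}\qquad\text{for all }j .$$

Choose $\varepsilon\in(0,1)$ such that $\eta=L(L+2)\varepsilon^\delta\le\min(\frac12,D^{-C})$. Cover $K$ by finitely many $\varepsilon$-balls whose centres are piecewise linear paths, each with at most $Q$ pieces.

Let $x=y+z\in K$, where $y$ is a centre and $\|z\|\le\varepsilon$. Expanding $d\bar x=d\bar y+dz$ gives $S_j(x)=\sum_{r=0}^jR_{j,r}$, where $R_{j,r}$ collects the terms with $r$ factors $dz$. Taking norms under the integrals gives

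$$\|R_{j,r}\|\le\frac{(L+1)^{j-r}}{(j-r)!}\,\frac{\varepsilon^r}{r!},\qquad\text{hence}\qquad\sum_{r>\delta j}\|R_{j,r}\|\le\frac{(L+2)^j\varepsilon^{\delta j}}{j!}.$$

Moreover, $R_{j,r}$ lies in the span of the elementary tensors in which $r$ factors belong to $\{e_1,\dots,e_d\}$ and the others are slopes of $\bar y$ in chronological order. There are at most $\binom jrd^r(j+1)^Q$ such tensors.

Let $V$ be spanned by all levels $j\le m-\sqrt m$, together with these tensors for all centres, all $m-\sqrt m<j\le2m$ and all $r\le\delta j$. Then

$$\dim V\le2D^{m-\sqrt m}+O\big(m^{Q+1}D^{m/2}\big)=o(n).$$

The space $V$ is graded, so we can estimate $\operatorname{dist}(\phi(x),V)$ level by level. Let $m$ be large.

- A level $m-\sqrt m<j\le2m$ contributes at most $\omega_j\eta^j$. By (4), $\omega_j\le m^{b\sqrt m}\omega_m$.
- A level $j>2m$ contributes at most $\omega_jL^{2j}$. Put $\rho_m=\sup_{i\ge m}\omega_{i+1}/\omega_i$, which tends to $0$. The contribution is at most $\omega_m\rho_m^{j/2}L^{2j}\le\omega_m\eta^j$.

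Therefore

$$\operatorname{dist}(\phi(x),V)\le m^{b\sqrt m}\,\omega_m\sum_{j>m-\sqrt m}\eta^j\le\omega_m\eta^{m/2}.$$

Since $\eta^m\le D^{-Cm}\le n^{-C}$, statement 1 follows.

*Statement 2.* Let $m\ge1$ be arbitrary and $\ell\in(\mathbb R^D)^{\otimes m}$. For $\xi_1,\dots,\xi_m\in\mathbb R^D$, put

$$p(\xi_1,\dots,\xi_m)=\langle\ell,e^{\xi_1}\otimes\dots\otimes e^{\xi_m}\rangle .$$

This polynomial is homogeneous of degree $m$. Its part that involves every $\xi_r$ is $\langle\ell,\xi_1\otimes\dots\otimes\xi_m\rangle$. For a word $v$ of length $m$, taking a difference in each variable thus gives

$$\sum_{\sigma\in\{0,1\}^m}(-1)^{m-|\sigma|}\,p\Big(\frac{e_0+\sigma_1e_{v_1}}m,\dots,\frac{e_0+\sigma_me_{v_m}}m\Big)=m^{-m}\ell_v .$$

In each term, the time components of the arguments are positive and sum to some $T\in[1,2]$. Divided by $T$, the arguments are the increments of $\bar x$ for a piecewise linear $x\in\mathcal X$ with $\|x\|\le1$. Chen's identity and homogeneity yield

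$$\|\ell\|\le(4m\sqrt D)^m\sup_{\|x\|\le1}|\langle\ell,S_m(x)\rangle| .$$

The set $B$ contains a ball, with centre $y$ and radius $\varepsilon<1$, on which $\theta$ is bounded away from $0$. For $\|x\|\le1$, the function $s\mapsto\langle\ell,S_m(y+s(x-y))\rangle$ is a polynomial of degree at most $m$. Its argument lies in the ball when $|s|\le s_0=\varepsilon/(2+\|y\|)$. By the extremal property of Chebyshev polynomials, its modulus at $s=1$ is at most $(2/s_0)^m$ times its maximum modulus on $[-s_0,s_0]$. Since $m^m\le e^mm!$, there is $c=c(B)>0$ with

$$\sup_{x\in B}|\langle\ell,\phi(x)\rangle|\ge c^m\omega_m\|\ell\| .$$

Now take $m=m(n)+2$, so that $D^m>2n$. Every subspace of dimension at most $2n$ is orthogonal to some unit vector $\ell$ of level $m$. Hence $\Delta_{2n}(B)\ge c^m\omega_m$. By (4), this is at least $n^{-C/2}\omega_{m(n)}$ for some $C$ and all large $n$. □

### A.2 Proof of Proposition 3.3

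Say that a word has *bidegree* $(i,j)$ if it has $i$ time letters and $j$ space letters, and define its *degree* as $i+\alpha j$. We have

$$\sum_ve^{-s\deg v}=\sum_{m\ge0}(e^{-s}+de^{-\alpha s})^m ,$$

which is finite if and only if $s>\kappa$.

*Statement 1.* Let $x$ have homogeneous $\alpha$-Hölder norm at most $L$. Cut $[0,1]$ into $M$ equal intervals, and dilate time by $M$ and space by $M^\alpha$. Each piece becomes the time augmentation of a rough path on $[0,1]$ of norm at most $L$. By the factorial decay of rough path signatures [12, Chapter 9], the absolute values of its signature coordinates sum to at most a constant $C_L$. This $\ell^1$-norm is submultiplicative, so Chen's identity gives

$$\sum_vM^{\deg v}|S^v(x)|\le C_L^M\qquad\text{for every integer }M\ge1.\tag{11}$$

A word with degree in $(M,M+1]$ has length at most $(M+1)/\alpha$. Since $\log w_m=o(m\log m)$, its weight in $\phi(x)$ is at most $e^{o(M\log M)}$, uniformly on $K$. Apply (11) to each such range of degrees and sum. This shows that $\phi(K)$ lies within $e^{-(1-o(1))M\log M}$ of the span of the words of degree at most $M$.

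For $\kappa<s'<s$, there are at most $e^{s'M}\sum_ve^{-s'\deg v}=o(e^{sM})$ such words. Take $M=\lfloor(\log n)/s\rfloor$.

*Statement 2.* Put $q=\lfloor1/\alpha\rfloor$. Call a piecewise linear path in $\mathbb R^d$, of any positive duration, a *loop* if levels $1,\dots,q$ of its signature without the time coordinate vanish. Let $E_{i,j}$ be the span of the components of bidegree $(i,j)$ of the time-augmented signatures of loops.

*Step 1: some $E_{i,j}$ is large.* By [10, Lemma 1.40], there is $Q$ such that every element of the free step-$q$ nilpotent group over $\mathbb R^d$ is a product of $Q$ exponentials of vectors in $\mathbb R^d$. So any piecewise linear path $x$ can be completed to a loop by $Q$ segments. Let the duration of these segments tend to zero. We obtain

$$S(x)=g\otimes e^{\xi_1}\otimes\dots\otimes e^{\xi_Q},\qquad \xi_1,\dots,\xi_Q\in\mathbb R^d,$$

where every component of $g$ lies in the corresponding $E_{i,j}$.

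Level $j$ of the product of exponentials is a polynomial of degree $j$ in $dQ$ variables. It therefore stays in a fixed space of dimension at most $(j+1)^{dQ}$. By Appendix A.1, signatures of piecewise linear paths span every level. Hence the number of words of bidegree $(i,j)$ is at most

$$(j+1)^{dQ}\sum_{j'\le j}\dim E_{i,j'}.$$

If $\dim E_{i,j}\le e^{s(i+\alpha j)}$ held for all $(i,j)$, then $\sum_ve^{-\kappa\deg v}$ would be finite, because $s<\kappa$. This is false. So we can fix $(i,j)\neq(0,0)$ such that $E=E_{i,j}$ and $M=i+\alpha j$ satisfy $\dim E>e^{sM}$.

*Step 2: appending loops.* Dilations of time and of space map loops to loops, and linear combinations of dilations isolate a bidegree. So there are finitely many loops with the following property: each vector of a fixed orthonormal basis $(\beta_l)$ of $E$ is a linear combination of their signatures, modulo levels above $i+j$.

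Shrink $B$ so that $\theta$ is bounded away from $0$ on it, and pick a piecewise linear $y\in B$. Given $r\ge1$, dilate the chosen loops by $\varepsilon/r$ in time and by $\varepsilon^2r^{-\alpha}$ in space. Append any $r$ of them to $y$, and rescale time linearly to $[0,1]$.

The appended part has duration $O(\varepsilon)$. Complete loops are trivial up to level $q$, so each of its rough path increments is a product of at most two increments within single loops. Its homogeneous $\alpha$-Hölder norm is therefore $O(\varepsilon)$, uniformly in $r$. The rescaled copy of $y$, held constant after its end, tends to $y$ uniformly as $\varepsilon\to0$, with bounded Lipschitz constant. By interpolation it tends to $y$ in $\mathcal X_\alpha$. For a small fixed $\varepsilon$, all the constructed paths thus lie in $B$.

*Step 3: extracting coefficients.* Let $\ell\in E^{\otimes r}$, and fix indices $l_1,\dots,l_r$. By Chen's identity, some linear combination of the signatures of the concatenated paths, before time is rescaled, equals

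$$(\varepsilon/r)^{ri}\,(\varepsilon^2r^{-\alpha})^{rj}\ \beta_{l_1}\otimes\dots\otimes\beta_{l_r}$$

modulo levels above $r(i+j)$. The absolute values of its coefficients sum to at most $C^r$. Since $\ell$ has bidegree $(ri,rj)$, it annihilates those higher levels, and rescaling time changes $\langle\ell,S\rangle$ by a factor $e^{O(r)}$. Maximising over the indices and including the weights, we obtain

$$\sup_{x\in B}|\langle\ell,\phi(x)\rangle|\ge r^{-rM}e^{-o(r\log r)}\|\ell\| .$$

Take the least $r$ with $(\dim E)^r>2n$, so that $r\le1+\log(2n)/(sM)$. Every subspace of dimension at most $2n$ is orthogonal to some unit vector of $E^{\otimes r}$. Hence $\Delta_{2n}(B)\ge n^{-(1/s+o(1))\log\log n}$. □

### A.3 Proof of Lemma 3.4

Choose $\rho>0$ with $\sqrt{w_m}\le C\rho^m$. For the path $x_t=st\,e_1$ we have $S_m(x)=(e_0+se_1)^{\otimes m}/m!$. Hence $\langle u,\phi(x)\rangle=\sum_{r\ge0}g_rs^r/r!$, where

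$$|g_r|\le r!\sum_{m\ge r}\frac{C\rho^m}{m!}\binom mr\|u\|=Ce^\rho\rho^r\|u\| .$$

Let $\beta$ be the standard bump function $\exp(-1/(1-t^2))$, moved and rescaled to a probability density on $[2\pi/3,4\pi/3]$. Put $c_j=\int\beta(t)e^{ijt}\,dt$. Then $c_0=1$ and $|c_j|\le1$. Since $\beta$ is of Gevrey class $2$, we also have $|c_j|\le Ce^{-c|j|^{1/2}}$, which gives the stated decay.

By the binomial theorem,

$$q_J(\zeta):=\sum_{|j|\le J}c_jb_{J,j}e^{j\zeta}=4^J\binom{2J}J^{-1}\int\beta(t)\cosh^{2J}\Big(\frac{\zeta+it}2\Big)\,dt .$$

On the support of $\beta$ we have $|\cosh(it/2)|^2\le\frac14$. By continuity there is $\zeta_0>0$ such that $|\cosh((\zeta+it)/2)|^2\le\frac12$ there, for all complex $\zeta$ with $|\zeta|\le\zeta_0$. So $|q_J|\le(2J+1)2^{-J}$ on this disc.

Take $a=\zeta_0/(2\rho)$. Cauchy's estimates give

$$\Big|\sum_{|j|\le J}c_jb_{J,j}\langle u,\phi(x^j)\rangle\Big|=\Big|\sum_{r\ge0}g_ra^r\,\frac{q_J^{(r)}(0)}{r!}\Big|\le Ce^\rho(2J+1)2^{-J}\|u\|\sum_{r\ge0}2^{-r}.$$

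This is the claimed bound. □
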